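# Cut Posteriors from Quasi-Polynomially Many Upstream Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** A downstream analyst who wants to cut feedback often receives nothing from the upstream study except a file of posterior draws. We ask how large this file must be for the cut posterior of the downstream parameters to be recoverable. Nested MCMC and neural variational cut inference both average conditional posteriors over the draws. They need a number of draws exponential in the mutual information between the modules, which can be proportional to the dimension $d$. We prove that this cost is avoidable. Suppose that the upstream posterior is strongly log-concave, and that the downstream conditionals have a Lipschitz coupling to it, bounded curvature and a bounded log-Sobolev constant. Then $\exp\{O(\log^3(d/\varepsilon))\}$ draws give Kullback–Leibler error $\varepsilon$. No parametric form, sparsity or low intrinsic dimension is assumed, and the upstream posterior itself cannot be learned from so few draws. We also show that every method needs $\exp\{\Omega(\log^2 d)\}$ draws, even for a Gaussian downstream model. The minimax number of draws is therefore quasi-polynomial. As a special case, Gaussian convolutions of strongly log-concave distributions have quasi-polynomial sample complexity. The results concern the number of draws, and our estimator is not computationally efficient.

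## 1 Introduction

Exposure-response curves, confusion matrices and climate projections are often published as posterior samples and then used as uncertain inputs to other analyses. The *cut posterior* propagates this uncertainty while keeping the downstream data from revising it (Plummer, 2015). The usual computation is nested MCMC, with one downstream chain for each upstream draw. The variational methods of Yu et al. (2023) and Carmona and Nicholls (2022) are faster, but they use the upstream data and model.

Song et al. (2025) removed that requirement. Their method, NeVI-Cut, trains a conditional normalizing flow on the upstream draws alone. For a scalar downstream parameter and fixed data, they bound the size of the flow and prove consistency as the number $N$ of draws grows. Their applications have up to $9503$ upstream parameters and up to $2737$ downstream ones.

In this setting the flow can be enlarged and the downstream chains can be lengthened, but the analyst cannot increase $N$. Two questions remain:

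- How many draws does a cut posterior require in high dimension?
- Does averaging over the draws use them well, or can another method do much better?

We answer both for the cut posterior of the whole downstream parameter vector. If nothing is known about the upstream posterior, averaging is minimax optimal up to a constant factor in the risk, and its cost can be exponential in the dimension. Our main result is that a shape constraint on the upstream posterior reduces this cost to quasi-polynomial, for a broad class of nonlinear downstream models. A lower bound shows that polynomial cost is impossible.

The upper bound does not come from estimating the upstream posterior accurately, which takes $\exp\{\Omega(\sqrt d)\}$ draws (Goyal and Rademacher, 2009). We show instead that a fixed downstream model maps the very large class of upstream posteriors onto a much smaller class of cut posteriors. This metric entropy bound may be useful for other mixture problems.

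Section 2 gives background and Section 3 describes the estimator. Section 4 states the results, Section 5 verifies the assumptions in examples, and Section 6 discusses limitations. Proofs are in the Supplement.

## 2 Background

### 2.1 Cutting Feedback from Upstream Draws

Let $\eta\in K_\eta\subset\mathbb R^{d_\eta}$ and $\theta\in\Theta\subset\mathbb R^{d_\theta}$ be the upstream and downstream parameters. Both domains are open and convex, and $d=\max(d_\eta,d_\theta,2)$. The datasets $D_1,D_2$ are fixed. Write
$$\pi(\eta)=p(\eta\mid D_1),\qquad k(\theta\mid\eta)=p(\theta\mid\eta,D_2).$$
The target is the marginal cut posterior
$$p_\pi(\theta)=\int k(\theta\mid\eta)\,\pi(d\eta).$$
The analyst knows $k$ and receives independent draws $\eta_1,\dots,\eta_N$ from the unknown $\pi$.

With unlimited downstream computation, nested MCMC returns
$$p_N=\frac1N\sum_{i=1}^N k(\cdot\mid\eta_i).$$
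NeVI-Cut returns the same average with $k$ replaced by a fitted flow $q$. If its training loss $N^{-1}\sum_i\mathrm{KL}(q(\cdot\mid\eta_i)\|k(\cdot\mid\eta_i))$ equals $r$, its output is within $\sqrt{r/2}$ of $p_N$ in total variation (TV), by Pinsker's inequality.

### 2.2 Log-Sobolev Inequalities

A distribution $\mu$ satisfies $\mathrm{LSI}(\Gamma)$ if $\mathrm{Ent}_\mu(g^2)\le2\Gamma\,\mathbb E_\mu|\nabla g|^2$ for locally Lipschitz $g$. A density $e^{-V}$ with $V-|\cdot|^2/2$ convex satisfies $\mathrm{LSI}(1)$, and $\mathrm{LSI}(\Gamma)$ is preserved by products. We use the following consequences of $\mathrm{LSI}(\Gamma)$ (see Bakry et al., 2014).

- **(F1)** $\mathrm{Var}_\mu\,g\le\Gamma\,\mathbb E_\mu|\nabla g|^2$. If $g$ is 1-Lipschitz, then $\mu(g>\mathbb E g+x)\le e^{-x^2/(2\Gamma)}$.
- **(F2)** $W_2^2(\nu,\mu)\le2\Gamma\,\mathrm{KL}(\nu\|\mu)$ for every $\nu$ (Otto and Villani, 2000).
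- **(F3)** $\|g-\mathbb Eg\|_{L^q(\mu)}\le\sqrt{2\Gamma q}\,\|\nabla g\|_{L^q(\mu)}$ for $q\ge2$ (Aida and Stroock, 1994).
- **(F4)** Suppose $\mu$ has a positive continuous density on an open set. Let $\mathcal L\ge0$ be the self-adjoint operator of the form $\mathbb E_\mu|\nabla g|^2$, closed from the Lipschitz functions. Then $\|e^{-s\mathcal L}g\|_{L^2}\le\|g\|_{L^{1+\omega}}$ with $\omega=e^{-2s/\Gamma}$ (Gross, 1975).

Throughout, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 3 Refitting the Upstream Posterior through the Downstream Model

We replace the empirical distribution of the draws by a strongly log-concave distribution $\hat\pi$, selected by its downstream predictions. The selection also uses an artificial noisy copy $y$ of $\eta$. With $\kappa$ the constant of Assumption 2 below, define
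$$k^+(\theta,y\mid\eta)=k(\theta\mid\eta)\,N(y;\kappa\eta,\kappa I),\qquad p^+_\pi=\int k^+(\cdot\mid\eta)\,\pi(d\eta).$$
The $\theta$-marginal of $p_\pi^+$ is $p_\pi$. The role of $y$ is to make $\log k^+$ concave in $\eta$.

> **Algorithm 1.** *Input:* draws $\eta_1,\dots,\eta_N$, conditional posterior $k$, accuracy $\varepsilon$.
>
> 1. Set $\delta=(\varepsilon/(\kappa d))^{C_0}$ for a large universal $C_0$, and set $R=2\big(1+\sqrt d+\sqrt{2\log(1/\delta)}\big)$.
> 2. Let $\eta_0$ be the first point of a fixed dense sequence in $K_\eta$ that is within distance 1 of $\eta_1$.
> 3. Form the finite candidate set $\mathcal N$ of Theorem 1 for $(\eta_0,R,\delta)$.
> 4. Draw $(\theta_i,y_i)\sim k^+(\cdot\mid\eta_i)$ for $i=2,\dots,N$. Let $\mathbb P_N$ be their empirical distribution.
> 5. Choose $\hat\pi\in\mathcal N$ minimizing $\max_A|p^+_{\hat\pi}(A)-\mathbb P_N(A)|$, where $A$ ranges over the sets $\{p^+_{\pi'}>p^+_{\pi''}\}$ with $\pi',\pi''\in\mathcal N$.
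>
> *Output:* $\hat\pi$ and the estimate $p_{\hat\pi}$.

Step 5 is the minimum distance rule of Yatracos (1985). The work lies in showing that $\mathcal N$ can be small. Once $\hat\pi$ is selected, it supplies unlimited draws to nested MCMC or NeVI-Cut.

## 4 Theory

### 4.1 The Cost of Averaging over the Draws

Let $\imath(\eta,\theta)=\log\{k(\theta\mid\eta)/p_\pi(\theta)\}$. Its mean under the joint cut posterior is the mutual information $I(\eta;\theta)$.

**Proposition 1 (Averaging).** *Let $k$ be any conditional density.*

*(a) For every $\pi$ and $x>0$,*
$$\mathbb E\,\mathrm{KL}(p_N\|p_\pi)\ge I(\eta;\theta)-\log N,\qquad \mathbb E\,\mathrm{TV}(p_N,p_\pi)\ge\mathbb P(\imath>\log N+x)-e^{-x}.$$

*(b) With suprema over all distributions $\pi$, every estimator $\hat p$ satisfies*
$$\sup_\pi\mathbb E\,\mathrm{TV}(\hat p,p_\pi)\ge\tfrac14\sup_\pi\mathbb E\,\mathrm{TV}(p_N,p_\pi).$$

Part (a) is the classical converse for channel resolvability (Han and Verdú, 1993), and part (b) is a standard symmetrization. We record them as the baseline.

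For example, take $\pi=N(0,I_d)$ and $k(\cdot\mid\eta)=N(\eta,I_d)$. Then $\imath$ is a sum of $d$ i.i.d. terms with mean $\frac12\log2$. Hence the TV error of nested MCMC tends to 1 whenever $N\le2^{0.49d}$. The same holds for NeVI-Cut when its training loss tends to zero. By (b), improving on this requires an upstream assumption.

### 4.2 Metric Entropy of Cut Posteriors

**Assumption 1 (Upstream class).** The posterior $\pi$ belongs to the class $\mathcal U$ of densities $e^{-V}$ on $K_\eta$ for which $V(\eta)-|\eta|^2/2$ is convex. The value $V=+\infty$ is allowed.

After a linear change of units, this covers every upstream analysis with a Gaussian prior and a log-concave likelihood, whatever its data. Convex constraints are permitted, and $V$ need not be smooth.

**Assumption 2 (Downstream class).** For some $\kappa\ge1$ the following hold.

(i) *Lipschitz coupling:* $\log k(\theta\mid\eta)=\langle t(\theta),u(\eta)\rangle+a(\theta)+b(\eta)$. Here $a,b$ are continuous, and $t,u$ are $C^1$, 1-Lipschitz maps into a separable Hilbert space $\mathbb H$.

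(ii) *Concentration:* each $k(\cdot\mid\eta)$ satisfies $\mathrm{LSI}(\kappa)$.

(iii) *One-sided curvature:* $\eta\mapsto\log k(\theta\mid\eta)-\kappa|\eta|^2/2$ is concave for each $\theta$.

Part (i) is a factorized bound on the mixed derivative $\nabla_\theta\nabla_\eta\log k$. The space $\mathbb H$ may be infinite-dimensional. Rescaling $\theta$ normalizes the Lipschitz constants, after which $\kappa$ measures how strongly the modules are coupled. All three parts concern the known downstream model, and none requires log-concavity in $\theta$.

Let $\mathcal U(\eta_0,R)$ consist of the members of $\mathcal U$ supported within distance $R$ of $\eta_0$.

**Theorem 1 (Entropy of cut posteriors).** *Let Assumption 2 hold, and let $\eta_0\in K_\eta$, $R\ge1$ and $0<\delta\le1/2$. There is a set $\mathcal N\subset\mathcal U(\eta_0,R)$ with*
$$\log|\mathcal N|\le R^4\exp\{C\kappa^6\log^3(\kappa d/\delta)\}$$
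*such that every $\pi\in\mathcal U(\eta_0,R)$ has some $\tilde\pi\in\mathcal N$ with $\mathrm{KL}(p^+_\pi\|p^+_{\tilde\pi})\le\delta^2$.*

The proof studies the conditional mean of $u(\eta)$ given the downstream variables, which determines the score of the cut posterior. Its derivatives are cumulants, and at every order their norms carry only one factor $\sqrt d$. We deduce that, under any one cut posterior, a single space of quasi-polynomial dimension approximates the conditional means of *all* upstream posteriors. This approximation transfers to nearby cut posteriors. Finally, shrinking $\pi$ to a point joins it to a known distribution through polynomially many nearby steps.

Several ingredients have precedents. Adding a Gaussian observation to gain convexity is the device of stochastic localization (Eldan, 2013). Iterated Poincaré inequalities are standard in higher-order concentration (Götze and Sambale, 2019). Counting eigenvalues through small-set expansion or hypercontractivity appears in Arora et al. (2015) and Milman (2018). Gatmiry et al. (2024) learn scores successively across noise levels.

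### 4.3 The Number of Upstream Draws

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. If*
$$N\ge\exp\{C\kappa^6\log^3(\kappa d/\varepsilon)\},$$
*then, with probability at least $1-\varepsilon$, the output of Algorithm 1 satisfies*
$$\mathrm{KL}(p_{\hat\pi}\|p_\pi)\le\varepsilon\qquad\text{and}\qquad\mathrm{KL}(p_\pi\|p_{\hat\pi})\le\varepsilon .$$

The bound stays quasi-polynomial when $\kappa$ is polylogarithmic in $d$. It also applies to MCMC output. If $N$ draws are taken at lag $g$ from a stationary chain with $\beta$-mixing coefficients $\beta(\cdot)$, the failure probability increases by at most $N\beta(g)$. Upstream posteriors with separated modes are covered as follows.

**Corollary 1 (Multimodal upstream posteriors).** *Let Assumption 2 hold, and let $\pi$ be a mixture of at most $M$ members of $\mathcal U$. Then $M\log(2M)\exp\{C\kappa^6\log^3(\kappa d/\varepsilon)\}$ draws suffice to estimate $p_\pi$ within TV distance $\varepsilon$ with probability at least $1-\varepsilon$.*

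**Theorem 3 (Lower bound).** *Let $k(\cdot\mid\eta)=N(\eta,I_d)$, which satisfies Assumption 2 with $\kappa=1$. Suppose an estimator achieves $\mathrm{TV}(\hat p,p_\pi)\le0.4$ with probability at least $1/2$ for every $\pi=e^{-V}$ on $\mathbb R^d$ with $I\preceq\nabla^2V\preceq3I$. Then $N\ge\exp(c\log^2d)$ for all large $d$.*

The closest earlier results concern the Gaussian kernel. Goldfeld et al. (2020) bound the TV error of $p_N$ by $C^d/\sqrt N$ for sub-Gaussian $\pi$. The bounds of Saha and Guntuboyina (2020) for nonparametric maximum likelihood are also exponential in $d$. Gatmiry et al. (2024) obtain quasi-polynomial sample size and running time when $\pi$ is supported on a few balls of bounded radius. A member of $\mathcal U$ can spread over radius $\sqrt d$, and covering its mass can take exponentially many such balls. To our knowledge, no subexponential bound was known for $\mathcal U$, even with the Gaussian kernel.

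Theorem 2 cannot hold for the joint cut posterior, which has $\pi$ as a marginal. Learning uniform distributions on convex bodies takes $\exp\{\Omega(\sqrt d)\}$ draws (Goyal and Rademacher, 2009), and after shrinking, these distributions are arbitrarily close in TV to members of $\mathcal U$.

## 5 Examples

**Logistic regression with upstream effects.** Let the vector of downstream logits be $X\theta+Z\eta$, with prior $\theta\sim N(0,I)$. Put $\psi(x)=\log(1+e^x)$. The logistic density has a positive Fourier transform, so $\psi''(x)=\int e^{i\omega x}\varrho(d\omega)$ for a positive measure $\varrho$ of mass $1/4$. Therefore
$$\psi(v+w)-\psi(v)-\psi(w)+\psi(0)=\int\Big(\int_0^ve^{i\omega s}ds\Big)\Big(\int_0^we^{i\omega s}ds\Big)\varrho(d\omega).$$
The right side is an inner product of two $\frac12$-Lipschitz maps. Summing over observations gives (i), with Lipschitz constants $\|X\|_{\rm op}/2$ and $\|Z\|_{\rm op}/2$ before rescaling.

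Each conditional posterior satisfies $\mathrm{LSI}(1)$. The log likelihood is concave in $\eta$, and the Hessian of the log normalizer is at least $-\|Z\|_{\rm op}^2I/4$. Thus, for all responses, Assumption 2 holds with
$$\kappa=\max\{1,\ \|X\|_{\rm op}^2\|Z\|_{\rm op}^2/16,\ \|Z\|_{\rm op}^2/4\}.$$

**Latent exposures.** Let $\theta\mid\eta\sim N(\eta,\sigma^2I)$ with $\sigma\le1$, and let $D_2$ have a positive continuous likelihood that depends only on $\theta$. In the variable $\theta/\sigma^2$, part (i) holds with linear maps, and $\log k$ is concave in $\eta$. A log-concave likelihood gives $\kappa=\sigma^{-2}$.

Suppose instead that the likelihood factorizes over coordinates, and that each log factor is concave up to a term of oscillation at most $B$. Bounded perturbation and tensorization then give $\kappa=e^B\sigma^{-2}$. Such conditional posteriors can have $2^d$ modes.

**Gaussian convolutions.** With a constant likelihood, $p_\pi=\pi*N(0,\sigma^2I)$. Here $y$ is unnecessary, and a draw of $\theta$ can supply the anchor $\eta_0$ if $R$ is doubled. The proof of Theorem 2 then learns $p_\pi$ from quasi-polynomially many of its own samples.

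## 6 Discussion

For bounded $\kappa$ and constant error, the worst-case number of upstream draws lies between $\exp(c\log^2d)$ and $\exp\{O(\log^3d)\}$, while averaging can need $e^{cd}$. The exponential cost of existing methods therefore comes from their use of the empirical upstream distribution, and a more expressive flow does not remove it. This comparison concerns the full law of $\theta$. Averaging remains accurate for any single bounded summary.

Three questions are left open. We have not closed the gap between the exponents 2 and 3. We have not optimized the dependence on $\kappa$, so the bound is not a numerical prescription. Finally, Algorithm 1 searches a very large set, and we do not know whether quasi-polynomial running time is possible.

---

# Supplement

## S1 Regularity of Cut Posteriors

**Reduction to concave kernels.** We have
$$\log k^+=\log k+\langle y,\eta\rangle-\kappa|\eta|^2/2-|y|^2/(2\kappa)+\text{const},$$
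which is concave in $\eta$. Use $\sqrt2(\theta,y)$ as the downstream variable, with features $\sqrt2(t(\theta),y)$ and $(u(\eta),\eta)/\sqrt2$. Both features are 1-Lipschitz. The log-Sobolev constant is $2\kappa$ and the dimension is at most $2d$.

In Sections S1–S3 we rename $k^+$, $2\kappa$ and $2d$ as $k$, $\kappa$ and $d$. Thus **$\log k$ is concave in $\eta$**. Guarantees pass to the original $\theta$-marginal by data processing.

Put $\Gamma=\kappa(1+\kappa)$. Let $\mathcal U_*$ be $\mathcal U$ together with the point masses in $K_\eta$.

**Lemma S1.** *For $\pi\in\mathcal U_*$, the density $p_\pi$ satisfies $\mathrm{LSI}(\Gamma)$.*

*Proof.* It suffices to treat Lipschitz $g$ that are bounded above and bounded away from zero. Let $\varphi(\eta)$ and $e(\eta)$ be the mean and entropy of $g^2$ under $k(\cdot\mid\eta)$.

For a unit vector $v$, the quantity $v\cdot\nabla\varphi/\varphi$ is the difference between the means of $\langle Du(\eta)v,t(\theta)\rangle$ under $g^2k/\varphi$ and under $k$. This function of $\theta$ is 1-Lipschitz, so (F2) gives $|\nabla\varphi|^2/\varphi\le2\kappa e$. By $\mathrm{LSI}(1)$ for $\pi$,
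$$\mathrm{Ent}_{p_\pi}(g^2)=\mathbb E_\pi e+\mathrm{Ent}_\pi\varphi\le\mathbb E_\pi e+\tfrac12\mathbb E_\pi\frac{|\nabla\varphi|^2}{\varphi}\le(1+\kappa)\,\mathbb E_\pi e .$$
Assumption 2(ii) bounds $\mathbb E_\pi e$ by $2\kappa\,\mathbb E_{p_\pi}|\nabla g|^2$. ∎

The law of $\eta$ given $\theta$ is proportional to $k(\theta\mid\eta)\pi(d\eta)$, so it again lies in $\mathcal U_*$. Let $G_j^\pi(\theta)\in\mathbb H^{\otimes j}$ be the $j$th cumulant tensor of $u(\eta)$ under this law, and write $m_\pi=G_1^\pi$.

Define $\Psi(z)=\log\int e^{\langle z,u\rangle+b}d\pi$ on $\mathbb H$. Under each conditional law $|u(\eta)|$ has Gaussian tails, so $\Psi$ is finite and we may differentiate under the integral. Since $\log p_\pi=a+\Psi\circ t$ and $G_j^\pi=(\nabla^j\Psi)\circ t$,
$$\nabla G^\pi_j=G^\pi_{j+1}\,Dt,\qquad \nabla\log\frac{p_{\pi_1}}{p_{\pi_2}}=Dt^\top(m_{\pi_1}-m_{\pi_2}).\tag{S1}$$
In the first identity $Dt$ is contracted with the last tensor index.

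**Lemma S2.** *For $\pi\in\mathcal U_*$ and all $\theta$, we have $0\preceq G_2^\pi\preceq I$ and $|G^\pi_{j+1}|\le\sqrt d\,j!$ for $j\ge1$. Consequently $G_j^\pi$ is $\sqrt d\,j!$-Lipschitz, and $m_{\pi_1}-m_{\pi_2}$ is 1-Lipschitz.*

*Proof.* Fix $\theta$, and let $X$ consist of finitely many orthonormal coordinates of $u(\eta)$. By (F1), the law of $X$ has Poincaré constant at most 1. Hence $\mathrm{Cov}\,X\preceq I$. Also $\sum_i\mathrm{Var}X_i\le\mathbb E|Du|^2\le d$.

Define the symmetric Appell tensors $A_j$ by
$$\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,X\rangle}}=\sum_{j\ge0}\frac{\langle A_j(x),z^{\otimes j}\rangle}{j!}.$$
For a symmetric $j$-tensor $T$, put $P_T=\langle T,A_j\rangle$. For $j\ge1$, the generating function gives $\mathbb EP_T(X)=0$ and $\partial_iP_T=jP_{T_i}$, where $T_i$ is the $i$th slice of $T$. The Poincaré inequality and induction give
$$\mathbb EP_T^2\le j^2\sum_i\mathbb EP_{T_i}^2\le(j!)^2|T|^2 .$$

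Expanding the tilted mean of $X_i$ in $z$ shows that the $i$th slice of the $(j+1)$st cumulant is $\mathbb E[(X_i-\mathbb EX_i)A_j(X)]$. By Cauchy–Schwarz, its norm is at most $j!\sqrt{\mathrm{Var}X_i}$. Sum the squares over $i$ and let the number of coordinates grow. The Lipschitz claims follow from (S1) and convexity of $\Theta$. ∎

We compare upstream posteriors through the asymmetric quantity
$$\Delta(\pi_1,\pi_2)=\|m_{\pi_1}-m_{\pi_2}\|_{L^2(p_{\pi_1})}.$$
It is finite by Lemmas S1 and S2.

**Lemma S3.** *The following hold on $\mathcal U_*$.*

*(a) $\mathrm{KL}(p_{\pi_1}\|p_{\pi_2})\le\frac\Gamma2\Delta(\pi_1,\pi_2)^2$.*

*(b) $\Delta(\pi_1,\pi_3)\le(1+\Gamma)\Delta(\pi_1,\pi_2)+\Delta(\pi_2,\pi_3)$.*

*(c) Suppose $\mathbb E_\pi|\eta-\eta_0|^2\le R^2$. For $s\in[0,1]$, let $\pi^s$ be the law of $\eta^s=\eta_0+s(\eta-\eta_0)$. Then $\pi^s\in\mathcal U_*$ and $\Delta(\pi^{s'},\pi^s)\le\Gamma R|s'-s|$.*

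*Proof.* (a) Apply Lemma S1 for $p_{\pi_2}$ to $\sqrt{p_{\pi_1}/p_{\pi_2}}$ and use (S1).

(b) By (a) and (F2), $W_2(p_{\pi_1},p_{\pi_2})\le\Gamma\Delta(\pi_1,\pi_2)$. Since $m_{\pi_2}-m_{\pi_3}$ is 1-Lipschitz, its $L^2(p_{\pi_1})$ norm is at most $\Delta(\pi_2,\pi_3)+\Gamma\Delta(\pi_1,\pi_2)$. The triangle inequality finishes this part.

(c) Shrinking increases strong convexity, so $\pi^s\in\mathcal U_*$. Let $\nu^s_\theta(d\eta)\propto k(\theta\mid\eta^s)\pi(d\eta)$. This law satisfies $\mathrm{LSI}(1)$, and $m_{\pi^s}(\theta)=\int u(\eta^s)\,\nu_\theta^s(d\eta)$. By (F2),
$$|m_{\pi^{s'}}(\theta)-m_{\pi^s}(\theta)|\le|s'-s|\int|\eta-\eta_0|\,d\nu_\theta^{s'}+\sqrt{2\,\mathrm{KL}(\nu^{s'}_\theta\|\nu^s_\theta)} .$$
The first term has $L^2(p_{\pi^{s'}})$ norm at most $R|s'-s|$.

Assumption 2(i)–(ii) gives $\mathrm{KL}(k(\cdot\mid\eta)\|k(\cdot\mid\eta'))\le\kappa|\eta-\eta'|^2/2$. By the chain rule for the two joint laws of $(\eta,\theta)$, the mean of $\mathrm{KL}(\nu^{s'}_\theta\|\nu^s_\theta)$ under $p_{\pi^{s'}}$ is at most $\kappa R^2(s'-s)^2/2$. Finally, $1+\sqrt\kappa\le\Gamma$. ∎

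**Lemma S4 (Change of measure).** *For $0<\epsilon\le1/2$, put $\tau=\frac\epsilon2\big(\frac{\epsilon^2}{64\Gamma}\big)^{14\Gamma}$. If $\pi,\pi_1,\pi_2\in\mathcal U_*$ satisfy*
$$\Delta(\pi_1,\pi)\le1\qquad\text{and}\qquad\|m_{\pi_1}-m_{\pi_2}\|_{L^2(p_\pi)}\le\tau,$$
*then $\Delta(\pi_1,\pi_2)\le\epsilon$.*

*Proof.* Norms in this proof are under $p_{\pi_1}$. Let $f=\log(p_{\pi_1}/p_\pi)$ and $w=|m_{\pi_1}-m_\pi|$. Then $|\nabla f|\le w$, the function $w$ is 1-Lipschitz, and $\|w\|_2\le1$. Also $0\le\mathbb Ef\le\Gamma/2$ by Lemma S3(a). Two applications of (F3) give, for $q\ge2$,
$$\|w\|_q\le2\sqrt{2\Gamma q},\qquad\|f\|_q\le\Gamma/2+4\Gamma q\le5\Gamma q .$$
Markov's inequality yields $p_{\pi_1}(f>14\Gamma q)\le e^{-q}$.

Let $v=|m_{\pi_1}-m_{\pi_2}|$. By (F3), $\|v\|_4\le\|v\|_2+\sqrt{8\Gamma}$. Change measure on $\{f\le14\Gamma q\}$ and use Cauchy–Schwarz on the complement:
$$\|v\|_2^2\le e^{14\Gamma q}\tau^2+e^{-q/2}\big(2\|v\|_2^2+16\Gamma\big).$$
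Choose $e^{-q/2}=\epsilon^2/(64\Gamma)$. The right side is then at most $\epsilon^2/2+\|v\|_2^2/2$. ∎

## S2 A Common Approximation Space

Fix $\pi\in\mathcal U_*$ and put $\mu=p_\pi$. In this section $\|\cdot\|$ is the $L^2(\mu)$ norm. Operators on $L^2(\mu)$ act coordinatewise on Hilbert-valued functions, with the same operator norm. For a subspace $E$ with orthogonal projection $\Pi_E$, write $\mathrm{dist}(F,E)=\|F-\Pi_EF\|$. Let $S$ be the spectral projection of $\mathcal L$ onto $[0,\lambda]$.

**Lemma S5.** *For $\lambda\ge1$ and $0<h\le1/2$, there is a subspace $E\subset L^2(\mu)$ with*
$$\dim E\le C\Gamma dh^{-2}\{Cd\log(\Gamma d/h)\}^{\Gamma\lambda}$$
*such that $\mathrm{dist}(SF,E)\le h\,\mathrm{Lip}(F)$ for every Lipschitz Hilbert-valued $F$.*

*Proof.* Let $\bar\theta$ be the mean of $\mu$. By (F1) and (F3), $\mathbb E|\theta-\bar\theta|^2\le\Gamma d$ and $\mathbb E|\theta-\bar\theta|^4\le C\Gamma^2d^2$.

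Partition the ball of radius $C\Gamma d/h$ about $\bar\theta$ into cells of diameter at most $h/4$, and take its complement as one more cell. There are at most $M$ cells, where $M\ge3$ and $\log M\le Cd\log(\Gamma d/h)$. Let $Q$ be conditional expectation given the cell. Approximating $F$ by one of its values on each small cell, and by $F(\bar\theta)$ outside the ball, gives
$$\|F-QF\|\le\tfrac h2\mathrm{Lip}(F).$$

Choose $s$ so that $\omega=e^{-2s/\Gamma}=1/\log M$. Summing over cells $A$ of positive mass, (F4) and concavity give
$$\|e^{-s\mathcal L}Q\|_{\rm HS}^2=\sum_A\frac{\|e^{-s\mathcal L}1_A\|^2}{\mu(A)}\le\sum_A\mu(A)^{\frac{1-\omega}{1+\omega}}\le M^{2\omega}=e^2 .$$
Therefore $\|SQ\|^2_{\rm HS}\le e^{2\lambda s+2}=e^2(\log M)^{\Gamma\lambda}$.

Let $E$ be spanned by the constants and by the left singular vectors of $SQ$ whose singular values exceed $h/(2\sqrt{\Gamma d})$. The dimension bound follows. Since $S$ fixes constants, we may center $F$, so that $\|F\|\le\sqrt{\Gamma d}\,\mathrm{Lip}(F)$. Each term of $SF=S(F-QF)+SQF$ is then within $\frac h2\mathrm{Lip}(F)$ of $E$. ∎

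**Lemma S6.** *Let $0<\tau\le1/2$ and $J=\lceil\log_2(2\sqrt d/\tau)\rceil$. There is a subspace $E_*\subset L^2(\mu)$ with*
$$\log\dim E_*\le C\Gamma J^2\log(\Gamma dJ)$$
*such that $\mathrm{dist}(m_{\pi'},E_*)\le\tau$ for every $\pi'\in\mathcal U_*$.*

*Proof.* Put $\lambda=4J^2$, $B=\sqrt d\,J!$ and $h=\tau/(8B)$, and take $E$ from Lemma S5.

We need two operators. The spectral theorem gives $\|(I-S)g\|\le\|\nabla g\|/(2J)$. So there is an operator $T$ from square-integrable vector fields to $L^2(\mu)$, of norm at most $1/(2J)$, with $T\nabla g=(I-S)g$. Next, $\mathcal Dv=Dt^\top v$ defines a contraction from $L^2(\mu;\mathbb H)$ to vector fields.

*Construction.* Start with $E_{J+1}=\{0\}$. Given $E_{j+1}$ with orthonormal basis $(e_i)$, the restriction of $\mathcal D$ to $E_{j+1}\otimes\mathbb H$ has squared Hilbert–Schmidt norm
$$\sum_i\int e_i^2\,|Dt|^2\,d\mu\le d\dim E_{j+1}.$$
Let $W_j$ be spanned by its left singular vectors with singular values above $h$, and set $E_j=E+TW_j$. These spaces do not depend on $\pi'$, and
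$$\dim E_j\le\dim E+dh^{-2}\dim E_{j+1}.$$
Thus $\dim E_1\le(d/h^2)^J\dim E$. Since $\log(d/h)\le CJ\log(2J)$, the space $E_*=E_1$ has the stated dimension.

*Approximation.* Write $G_j=G_j^{\pi'}$. By (S1), each scalar coordinate $g$ of $G_j$ satisfies $\nabla g=\mathcal Dv$, where $v$ is the corresponding $\mathbb H$-valued slice of $G_{j+1}$. With $\Pi=\Pi_{E_{j+1}}$,
$$g=Sg+T\mathcal D\Pi v+T\mathcal D(v-\Pi v).$$
The middle term is within $h\|v\|$ of $TW_j$. The last term has norm at most $\|v-\Pi v\|/(2J)$. Take the $\ell^2$ norm over the coordinates $g$, and use Lemmas S2 and S5. For $1\le j\le J$ this gives
$$\mathrm{dist}(G_j,E_j)\le2hB+\frac1{2J}\,\mathrm{dist}(G_{j+1},E_{j+1}).$$
Since $\|G_{J+1}\|\le B$ and $J!\le J^J$, iteration yields
$$\mathrm{dist}(m_{\pi'},E_1)\le4hB+(2J)^{-J}B\le\frac\tau2+\sqrt d\,2^{-J}\le\tau .\qquad∎$$

## S3 Proofs of the Upper Bounds

**Proof of Theorem 1.** Absorbing a term into $a$, assume $u(\eta_0)=0$. Put $\epsilon=\delta/\sqrt\Gamma$ and take $\tau$ from Lemma S4. With $\ell=\log(\Gamma d/\delta)$, we have $\log(d/\tau)\le C\Gamma\ell$. Write $\mathcal U_R=\mathcal U(\eta_0,R)$.

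*Step 1: A net under a fixed cut posterior.* Fix $\pi_0\in\mathcal U_*$. Apply Lemma S6 with $\mu=p_{\pi_0}$ and accuracy $\tau/3$. It gives orthonormal functions $e_1,\dots,e_n$ with $\log n\le C\Gamma^3\ell^3$.

For $\pi'\in\mathcal U_R$, consider the coefficients $\int e_i\,m_{\pi'}\,d\mu\in\mathbb H$. Because $\|e_i\|_{L^1(\mu)}\le1$, they lie in the closed convex hull $\mathcal C$ of
$$\{\pm u(\eta):\eta\in K_\eta,\ |\eta-\eta_0|\le R\}.$$
Put $\zeta=\tau/(12\sqrt n)$. The displayed set has a $\zeta$-net of at most $2(3R/\zeta)^d$ points, each of norm at most $R$.

Any convex combination of net points is within $\zeta$ of an average of $\lceil R^2/\zeta^2\rceil$ of them. Indeed, sampling that many points from the combination gives mean squared error at most $\zeta^2$. This is Maurey's argument (Pisier, 1981). Hence $\mathcal C$ splits into cells of diameter at most $4\zeta$, and the logarithm of their number is at most $CR^2\zeta^{-2}d\log(3R/\zeta)$.

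Group the members of $\mathcal U_R$ by the cells containing their $n$ coefficients. Two members of a group satisfy
$$\|m_{\pi'}-m_{\pi''}\|_{L^2(\mu)}\le2\tau/3+4\zeta\sqrt n=\tau.$$
Choose one member from each nonempty group. This gives $\mathcal N(\pi_0)\subset\mathcal U_R$ with $\log|\mathcal N(\pi_0)|\le R^3e^{C\Gamma^3\ell^3}$.

*Step 2: Linking the nets.* Let $\mathcal N_0$ contain only the point mass at $\eta_0$. Define
$$\mathcal N_{i+1}=\bigcup_{\pi_0\in\mathcal N_i}\mathcal N(\pi_0),\qquad L=\lceil2(1+\Gamma)\Gamma R\rceil,\qquad\mathcal N=\mathcal N_L .$$
Then $\log|\mathcal N|\le LR^3e^{C\Gamma^3\ell^3}$. Since $\Gamma\le2\kappa^2$, this is the claimed size.

Fix $\pi\in\mathcal U_R$, and note that $\pi^s\in\mathcal U_R$ for $0<s\le1$. We show by induction that some $\tilde\pi_i\in\mathcal N_i$ has $\Delta(\pi^{i/L},\tilde\pi_i)\le\epsilon$. This is clear for $i=0$. Given $\tilde\pi_i$, Lemma S3(b)–(c) gives
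$$\Delta(\pi^{(i+1)/L},\tilde\pi_i)\le(1+\Gamma)\Gamma R/L+\epsilon\le1 .$$
Let $\tilde\pi_{i+1}\in\mathcal N(\tilde\pi_i)$ represent the group of $\pi^{(i+1)/L}$. Lemma S4 gives $\Delta(\pi^{(i+1)/L},\tilde\pi_{i+1})\le\epsilon$, so the error does not accumulate. At $i=L$, Lemma S3(a) yields $\mathrm{KL}(p_\pi\|p_{\tilde\pi_L})\le\delta^2/2$. ∎

**Proof of Theorem 2.** *Step 1: Total variation.* Let $\bar\eta$ be the mean of $\pi$. By (F1), $\mathbb E_\pi|\eta-\bar\eta|^2\le d$ and $\pi(|\eta-\bar\eta|>R/2-1)\le\delta$. So $|\eta_0-\bar\eta|\le R/2$ with probability at least $1-\delta$. Condition on such an anchor.

Then $\mathbb E_\pi|\eta-\eta_0|^2\le R^2$. The restriction of $\pi$ to the ball of radius $R$ about $\eta_0$, once normalized, lies in $\mathcal U(\eta_0,R)$ and is within TV distance $\delta$ of $\pi$. By Theorem 1 and Pinsker's inequality, some candidate has TV error at most $2\delta$.

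The minimum distance rule satisfies (Devroye and Lugosi, 2001, Chapter 6)
$$\mathrm{TV}(p_{\hat\pi},p_\pi)\le3\min_{\pi'\in\mathcal N}\mathrm{TV}(p_{\pi'},p_\pi)+2\max_A|\mathbb P_N(A)-p_\pi(A)| .$$
There are at most $|\mathcal N|^2$ sets $A$. By Hoeffding's inequality, the maximum is at most $\delta$ with probability at least $1-\delta$ once
$$N-1\ge\delta^{-2}\log(2|\mathcal N|^2/\delta).\tag{S2}$$
On these events $\mathrm{TV}(p_{\hat\pi},p_\pi)\le8\delta$.

*Step 2: Kullback–Leibler divergence.* Apply Lemma S3(b)–(c), passing through the point mass at $\eta_0$. Both $\Delta(\hat\pi,\pi)$ and $\Delta(\pi,\hat\pi)$ are at most $B=2\Gamma^2R$.

Let $f=\log(p_{\hat\pi}/p_\pi)$. Under $p_{\hat\pi}$, its mean lies in $[0,\Gamma B^2/2]$ and its variance is at most $\Gamma B^2$. Hence $\|1+f_+\|_2\le3\Gamma B^2$. We also have $f_+\le(1+f_+)(1-e^{-f_+})$, and the mean of $1-e^{-f_+}\in[0,1]$ is the TV distance. By Cauchy–Schwarz,
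$$\mathrm{KL}(p_{\hat\pi}\|p_\pi)\le3\Gamma B^2\sqrt{8\delta}\le C\Gamma^5\{d+\log(1/\delta)\}\sqrt\delta .$$
The same argument applies with $\pi$ and $\hat\pi$ exchanged. For $C_0$ large, both this bound and the failure probability $2\delta$ are at most $\varepsilon$. By Theorem 1, the stated $N$ satisfies (S2). ∎

**Proof of Corollary 1.** Take $\delta=c\varepsilon$ and define $R$ as in Algorithm 1. Form anchors from the first $\lceil(2M/\delta)\log(M/\delta)\rceil$ draws. For a component of weight at least $\delta/M$, each anchor is within $R/2$ of its mean with probability at least $\delta/(2M)$. So, with probability at least $1-\delta$, every such component has an anchor that close. The other components have total weight at most $\delta$.

As candidates, take mixtures of $M$ members of the union of the anchors' nets, with weights that are multiples of $1/\lceil M/\delta\rceil$. One candidate has TV error at most $C\delta$. The logarithm of the number of candidates is at most $M\{H+C\log(M/\delta)\}$, where $H$ is the bound in Theorem 1. Apply the minimum distance rule to the remaining draws, as in Step 1 above. ∎

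## S4 Proofs of the Lower Bounds

**Proof of Proposition 1.** (a) Since $p_N\ge k(\cdot\mid\eta_i)/N$ for each $i$,
$$\mathrm{KL}(p_N\|p_\pi)\ge\frac1N\sum_i\mathrm{KL}(k(\cdot\mid\eta_i)\|p_\pi)-\log N.$$
Taking expectations gives the first claim. For the second, let $A=\bigcup_i\{\theta:\imath(\eta_i,\theta)>\log N+x\}$. Then $p_\pi(A)\le e^{-x}$, while $\mathbb E\,p_N(A)\ge\mathbb P(\imath>\log N+x)$.

(b) Fix a distribution $\pi_0$. Draw $2N$ atoms independently from $\pi_0$, and let $\pi$ be their empirical distribution. Reveal to the estimator the sampled atoms and their indices, and then further atoms until exactly $N$ remain hidden.

Conditionally, $p_\pi$ is a known function plus $p'/2$, where $p'$ is distributed as $p_N$ under $\pi_0$. Let $p''$ be an independent copy of $p'$. By the triangle inequality, the conditional risk is at least $\frac14\mathbb E\,\mathrm{TV}(p',p'')$. By Jensen's inequality, this is at least $\frac14\mathbb E\,\mathrm{TV}(p',p_{\pi_0})$. ∎

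**Proof of Theorem 3.** Put $n=\lfloor d^{1/10}\rfloor$, $B=\lfloor d/n\rfloor$, $j=\lfloor(\log d)/20\rfloor$ and $M=\binom nj$. Then $M\ge(n/j)^j\ge\exp(c\log^2d)$ for large $d$.

*Step 1: Upstream posteriors.* For signs $\sigma=(\sigma_S)$ indexed by the $j$-subsets of $\{1,\dots,n\}$, define
$$P_\sigma(z)=M^{-1/2}\sum_S\sigma_S\prod_{i\in S}z_i,\qquad h_\sigma(x)=P_\sigma(\sin x_1,\dots,\sin x_n).$$
By Hoeffding's inequality and a union bound over the vertices, at least half of the sign vectors satisfy $|P_\sigma|\le2\sqrt n$ on $[-1,1]^n$. For each $\sigma$, at most a fraction $e^{-M/8}$ of the vectors $\sigma'$ have $\langle\sigma,\sigma'\rangle>M/2$. Greedy selection therefore gives a set $\Sigma$ of at least $e^{M/8}/2$ vectors that obey the bound on $P_\sigma$ and have pairwise inner products at most $M/2$.

Let $\sigma\in\Sigma$. By multilinearity, the first and second partial derivatives of $P_\sigma$ on the cube are bounded by $2\sqrt n$. The same then holds for $h_\sigma$ on $\mathbb R^n$. With $\alpha=1/(8n^{3/2})$, we get $|\alpha h_\sigma|\le1/4$ and
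$$\|\nabla^2\log(1+\alpha h_\sigma)\|_{\rm op}\le\tfrac13+\tfrac19<1 .$$

Let $\gamma=N(0,I_d/2)$, and choose $B$ disjoint blocks $\eta^{(1)},\dots,\eta^{(B)}$ of $n$ coordinates. Set
$$\pi_\sigma(d\eta)=\prod_{b=1}^B\{1+\alpha h_\sigma(\eta^{(b)})\}\,\gamma(d\eta).$$
Under $\gamma$, the function $h_\sigma$ has mean zero and second moment at most 1. So $\pi_\sigma$ is a probability distribution, its potential has Hessian between $I$ and $3I$, and $\mathrm{KL}(\pi_\sigma\|\gamma)\le B\alpha^2\le d$.

*Step 2: Separation of the cut posteriors.* For independent $X\sim N(0,1/2)$ and $Z\sim N(0,1)$, put
$$\rho=\mathbb E[\sin X\,\sin(X+Z)]=\tfrac12e^{-1/2}(1-e^{-1})>e^{-2}.$$
Under $p_{\pi_{\sigma'}}$ the blocks $\theta^{(b)}$ are independent. By oddness of the sine, $h_\sigma(\theta^{(b)})$ has mean $\alpha\rho^j\langle\sigma,\sigma'\rangle/M$ and second moment at most $5/4$.

For distinct $\sigma,\sigma'\in\Sigma$, consider the statistic $B^{-1}\sum_bh_\sigma(\theta^{(b)})$. Its means under the two cut posteriors differ by at least $\alpha\rho^j/2\ge d^{-1/4}/16$. Its standard deviations are $O(d^{-9/20})$. By Chebyshev's inequality, $\mathrm{TV}(p_{\pi_\sigma},p_{\pi_{\sigma'}})\ge0.9$ for large $d$.

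*Step 3: Information.* An estimate with TV error at most $0.4$ identifies $\sigma$. When $\sigma$ is uniform on $\Sigma$, its mutual information with the $N$ draws is at most $Nd$. Fano's inequality gives
$$Nd+\log2\ge\tfrac12\log|\Sigma|\ge\tfrac12(M/8-\log2).$$
Hence $N\ge\exp(c\log^2d)$. ∎
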